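\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Cn}{C_{\alpha,n}}
\newcommand{\Kn}{K_{\alpha,n}}
\newcommand{\Yn}{\overline{Y}_n}
\newcommand{\pmean}{\widehat\theta}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Necessary and sufficient conditions for robust confidence sequences with informative priors}
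\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence sequence built from an informative prior can be very wide when the data contradict the prior.
For a scalar Gaussian mean, Cortinovis, Kilian and Caron showed that the extended Ville's inequality prevents this if the prior has polynomial or exponential tails: at each fixed sample size, the centred region tends to an explicit interval as the conflict grows.
We determine exactly which priors behave in this way, among all prior measures, in every dimension, and for Gaussian or sub-Gaussian observations.
The volume is bounded if and only if the prior is doubling at some fixed scale.
For such a prior, the centred region converges if and only if the normalised translates of the prior converge to an exponential measure, and the limit is then an explicit ball.
In the scalar Gaussian model, convergence of the length alone, at one level and one sample size, already forces this.
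We also characterise the priors for which the convergence is uniform in the sample size, and obtain its exact rate for smooth priors.
\end{abstract}

\section{Introduction}

A confidence sequence (CS) covers a parameter at all sample sizes at once, so it can be monitored while data arrive \citep{Darling1967,Robbins1970,Lai1976,Ramdas2023}.
The method of mixtures produces a CS by averaging likelihood ratios over a prior and thresholding the average.
When the threshold comes from the extended Ville's inequality of \citet{Wang2023}, the result is called an extended Ville confidence sequence (eVCS).
Coverage holds for every prior, but the size of the regions depends on how well the prior agrees with the data.

\citet{CKC2025} studied this dependence for observations $Y_i\sim\cN(\theta_\ast,1)$.
Write $\Cn(y)$ for the region at error level $\alpha$ when the mean of the first $n$ observations is $y$.
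Their main theorem assumes a prior density with
\begin{equation}
\pi(\theta)\sim C|\theta|^{-\beta}e^{-\kappa|\theta|}\quad\text{as }|\theta|\to\infty,\qquad C>0,\ \beta,\kappa\ge0,
\label{eq:oldtail}
\end{equation}
and states that, for fixed $n$ and an explicit constant $a$ depending on $\alpha$ and $\kappa$,
\begin{equation}
\Cn(y)-y\to\left[-\frac{\kappa}{n}\pm\sqrt{\frac{a^2+\log n}{n}}\right]\quad\text{as }y\to\infty,
\label{eq:oldlimit}
\end{equation}
with the reflected limit as $y\to-\infty$.
In particular, the volume is bounded over all data, which is their definition of robustness.
This is a sufficient condition, for one sample size at a time and without a rate.
Multivariate and sub-Gaussian versions are left open in their discussion.

We replace \eqref{eq:oldtail} by conditions that are both necessary and sufficient.
The prior $\Pi$ may be any measure on $\R^d$ with finite marginal likelihood, and the observations may be sub-Gaussian.
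There turn out to be three distinct degrees of robustness.
\begin{itemize}
\item \textbf{Bounded volume.}
This holds if and only if $\Pi(B(x,2R))\le Q\,\Pi(B(x,R))$ for some $R,Q$ and all $x$, or equivalently if the posterior mean stays within a bounded distance of the sample mean (Theorem~\ref{thm:bounded}).
\item \textbf{Convergence under conflict.}
Among these priors, $\Cn(y)-y$ converges if and only if the normalised translates of $\Pi$ converge to an exponential measure (Theorem~\ref{thm:main}, our main result).
The only possible limits are the balls that generalise \eqref{eq:oldlimit}.
In the scalar Gaussian model, it is enough that the length converges for a single pair $(\alpha,n)$ (Theorem~\ref{thm:volume}).
\item \textbf{Convergence of the whole sequence.}
The convergence is uniform in $n$, on the scale $1/\sqrt{n\log n}$ that separates confidence levels, if and only if the far part of $\Pi$ has a density whose normalised translates converge locally uniformly to an exponential (Theorem~\ref{thm:uniform}).
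This covers every prior satisfying \eqref{eq:oldtail}.
Theorem~\ref{thm:rate} gives matching upper and lower bounds on the rate.
\end{itemize}

Besides \citet{CKC2025}, the closest work is that of \citet{CC2024}, who give sufficient tail conditions for boundedness and convergence of the fixed-sample regions of \citet{Pratt1961}.
\citet[Section 5]{Wang2023} treat a sub-Gaussian mean under the flat prior, and \citet{Kilian2025} build asymptotic CSs from informative priors and the ordinary Ville's inequality.
For posterior means, bounded and vanishing influence are classical topics \citep{Dawid1973,Pericchi1992,Pericchi1995}.
\citet{Brown1971} relates bounded influence to bounded risk, and \citet{Kumar2013} characterise vanishing influence for regular scalar priors.
The main new step here goes from the confidence regions back to the prior.
It uses the lima\c{c}on sets of \citet{Brown1995}, and a translation argument modelled on the sliding method \citep{Berestycki1991,Coville2007} and on the classical proof of the theorem of \citet{Choquet1960}.

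Section~\ref{sec:setup} constructs the eVCS, and Section~\ref{sec:explicit} computes it for exponential priors.
Section~\ref{sec:robust} contains the characterisations at a fixed sample size, and Section~\ref{sec:uniform} the results that are uniform in $n$.
Section~\ref{sec:examples} gives examples separating the three degrees of robustness, and Section~\ref{sec:discussion} lists some remaining questions.
All proofs are in the Appendix.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\vol$ for Lebesgue measure on $\R^d$.
The density of $\cN(0,I_d/n)$ is $\phi_n$, with $\phi=\phi_1$, and $\Phi$ is the scalar standard normal distribution function.
Sets converge in the Hausdorff distance $\dH$.
Measures converge vaguely, that is, against continuous functions with compact support.
We write $f\asymp g$ if $f/g$ is eventually bounded away from $0$ and $\infty$.

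\section{Mixture constructions for Gaussian and sub-Gaussian means}
\label{sec:setup}

\subsection{Observation model and extended Ville's inequality}

We observe $Y_i=\theta_\ast+Z_i\in\R^d$ and write $\Yn$ for the sample mean.
A known covariance matrix, or covariance proxy, is reduced to the identity by a linear change of coordinates.

\begin{assumption}
\label{ass:noise}
$\cP$ is a tight family of probability laws on $\R^d$ that contains $\cN(0,I_d)$.
The law of $Z_1$ belongs to $\cP$, and $\E[e^{t^\top Z_i}\mid Z_1,\dots,Z_{i-1}]\le e^{|t|^2/2}$ for all $t\in\R^d$ and $i\ge2$.
\end{assumption}

We call $\cP=\{\cN(0,I_d)\}$ the \emph{Gaussian calibration}; with $d=1$ it is the setting of \citet{CKC2025}.
For sub-Gaussian data, one can take all laws with $\E e^{t^\top Z}\le e^{|t|^2/2}$ for every $t$.
This family is tight because $\E|Z|^2\le d$.

\begin{theorem}[Extended Ville's inequality; {\citealp[Theorem 4.1]{Wang2023}}]
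\label{thm:ville}
If an adapted $[0,\infty]$-valued process satisfies $\E[X_{n+1}\mid\mathcal F_n]\le X_n$ for all $n\ge1$, then $\Pr(X_n\ge c\text{ for some }n\ge1)\le\E\min(X_1/c,1)$ for every $c>0$.
\end{theorem}

\subsection{Extended Ville confidence sequences}

A \emph{prior} is a nonzero Borel measure $\Pi$ on $\R^d$, possibly of infinite mass, for which
\[
m_n(y)=\int\phi_n(y-\vartheta)\,\Pi(d\vartheta)
\]
is finite for all $n$ and $y$.
The function $m_n(y)e^{n|y|^2/2}$ is an everywhere finite Laplace transform.
Hence it is positive, real analytic and log-convex, and it determines $\Pi$.
The posterior mean under the Gaussian likelihood is given by Tweedie's formula,
$\pmean_n(y)=y+\nabla\log m_n(y)/n$.

The mixture likelihood ratio is
\[
L_n(y,\theta)=\frac{m_n(y)}{\phi_n(y-\theta)}
=\int e^{n(\vartheta-\theta)^\top(y-\theta)-n|\vartheta-\theta|^2/2}\,\Pi(d\vartheta).
\]
By Assumption~\ref{ass:noise} and Tonelli's theorem, Theorem~\ref{thm:ville} applies to $X_n=L_n(\Yn,\theta_\ast)$.
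For continuous $\ell:\R^d\to(0,\infty)$ and $c>0$, set
\[
G(\ell)=\sup_{P\in\cP}\E_{Z\sim P}\min\{\ell(Z),1\},
\qquad
g_\theta(c)=G\bigl(L_1(\theta+\cdot\,,\theta)/c\bigr).
\]

\begin{lemma}
\label{lem:G}
The functional $G$ is nondecreasing and has the following properties.
\begin{enumerate}
\item[(i)] It is continuous under locally uniform convergence, and $G(\ell/c)$ tends to $1$ as $c\to0$ and to $0$ as $c\to\infty$.
\item[(ii)] If $G(\ell)<1$ and $\ell<\ell'$ everywhere, then $G(\ell)<G(\ell')$. Under the Gaussian calibration, it suffices that $\ell<\ell'$ almost everywhere.
\end{enumerate}
\end{lemma}

For each $\alpha\in(0,1)$ there is therefore a unique $c_\alpha(\theta)$ with $g_\theta(c_\alpha(\theta))=\alpha$.

\begin{definition}
The eVCS of $\Pi$ consists of the regions $\Cn(y)=\{\theta\mid L_n(y,\theta)\le c_\alpha(\theta)\}$, evaluated at $y=\Yn$.
\end{definition}

Theorem~\ref{thm:ville} gives $\Pr\{\theta_\ast\in\Cn(\Yn)\text{ for all }n\ge1\}\ge1-\alpha$.
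We use two other descriptions of the region.
First, $\Cn(y)=\{\theta\mid p_n(\theta,y)\ge\alpha\}$, where
\begin{equation}
p_n(\theta,y)=g_\theta(L_n(y,\theta))
=G\left(\frac{m_1(\theta+\cdot)}{m_n(y)}\,\frac{\phi_n(y-\theta)}{\phi(\cdot)}\right)
\label{eq:pvalue}
\end{equation}
is continuous by Lemma~\ref{lem:G}.
Second,
\begin{equation}
\theta\in\Cn(y)\iff n|\theta-y|^2\le d\log\frac{n}{2\pi}+2\log c_\alpha(\theta)-2\log m_n(y).
\label{eq:member}
\end{equation}
The region is closed. On its boundary $p_n=\alpha$, so equality holds there in \eqref{eq:member}.

\section{Exponential priors and explicit confidence sequences}
\label{sec:explicit}

For $v\in\R^d$, consider the improper prior $E_v(d\theta)=e^{v^\top\theta-|v|^2/2}\,d\theta$, normalised so that $m_1(y)=e^{v^\top y}$.
The flat prior is $E_0$.
Throughout, $b=b(\alpha,\cP)$ is a number such that $P(|Z|>b)\le\alpha/2$ for all $P\in\cP$.

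\begin{proposition}
\label{prop:exp}
There is a unique $a_v>0$ with $G\bigl(e^{(|\cdot+v|^2-a_v^2)/2}\bigr)=\alpha$, and
\begin{equation}
2\log(1/\alpha)\le a_v^2\le(b+|v|)^2+2\log(2/\alpha).
\label{eq:abounds}
\end{equation}
Under the prior $E_v$, the centred region $\Cn(y)-y$ equals
\[
\Kn(v)=B\bigl(v/n,\,r_n(v)\bigr),\qquad r_n(v)=\sqrt{\frac{a_v^2+d\log n}{n}},
\]
and $p_n(y+\theta,y)>\alpha$ exactly when $\theta$ is interior to this ball.
Under the Gaussian calibration, $a_v$ is a strictly increasing function of $|v|$.
\end{proposition}

For $d=1$ and the Gaussian calibration, this family is due to \citet{CKC2025}, and $\Kn(-\kappa)$ is the interval in \eqref{eq:oldlimit}.

\section{Characterisation of robust eVCSs}
\label{sec:robust}

\subsection{Bounded volume and bounded influence}

We measure the influence of the prior at sample size $n$ by
\[
\lambda_n=\sup_y|\nabla\log m_n(y)|=n\sup_y|\pmean_n(y)-y|\in[0,\infty].
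\]

\begin{theorem}
\label{thm:bounded}
For any prior $\Pi$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some pair $(\alpha,n)$, $\sup_y\vol(\Cn(y))<\infty$.
\item[(ii)] For every pair $(\alpha,n)$, the sets $\Cn(y)-y$, $y\in\R^d$, lie in a common ball.
\item[(iii)] $\lambda_n<\infty$ for some $n$, or equivalently for all $n$.
\item[(iv)] There are $R,Q\in(0,\infty)$ such that $\Pi(B(x,2R))\le Q\,\Pi(B(x,R))$ for all $x\in\R^d$.
\end{enumerate}
Moreover, there is a constant $A=A(\alpha,n,d,\cP)$ such that every prior satisfies
\begin{equation}
\lambda_n/A-A\le\sup_y\vol(\Cn(y))^{1/d}\le A(1+\lambda_n).
\label{eq:twosided}
\end{equation}
\end{theorem}

We say that a prior satisfying these conditions has \emph{bounded influence}.
Condition (iv) does not involve $\alpha$, $n$ or $\cP$, and it requires no density.

\subsection{Main convergence theorem}

The limit may depend on the direction in which the data escape.
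For a nonempty closed set $\Omega$ of unit vectors, write $y\to\infty_\Omega$ if $|y|\to\infty$ and $\operatorname{dist}(y/|y|,\Omega)\to0$.
Equivalently, $y$ eventually lies in each of the open sets
\[
S_j=\{y\mid |y|>j,\ \operatorname{dist}(y/|y|,\Omega)<1/j\}.
\]
The whole sphere gives $|y|\to\infty$. For $d=1$, the two single directions give $y\to\pm\infty$.

\begin{theorem}
\label{thm:main}
Let $\Pi$ have bounded influence.
As $y\to\infty_\Omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some pair $(\alpha,n)$, with $n\ge2$ unless the calibration is Gaussian, $\Cn(y)-y$ converges to a nonempty compact set.
\item[(b)] For some $v\in\R^d$, $\Cn(y)-y\to\Kn(v)$ for every $\alpha\in(0,1)$ and $n\ge1$.
\item[(c)] For some $v\in\R^d$, $\pmean_1(y)-y\to v$.
\item[(d)] For some $v\in\R^d$ and some constants $N(y)>0$, $\Pi(y+\cdot)/N(y)\to E_v$.
\end{enumerate}
The vector $v$ is the same in (b), (c) and (d).
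\end{theorem}

Condition (a) assumes nothing about the shape of the limit.
Thus the balls of Section~\ref{sec:explicit} are the only limits, and convergence for one pair $(\alpha,n)$ implies convergence for all pairs.
Under the Gaussian calibration, the volume alone carries much of this information.

\begin{theorem}
\label{thm:volume}
Use the Gaussian calibration, let $\Pi$ have bounded influence, fix any pair $(\alpha,n)$, and let $y\to\infty_\Omega$.
\begin{enumerate}
\item[(i)] Suppose that $\Omega$ is a single direction, and that $d=1$ or $\Pi$ is spherically symmetric. Then (a)--(d) hold if and only if $\vol(\Cn(y))$ converges.
\item[(ii)] For any $d$ and $\Omega$, we have $\limsup\vol(\Cn(y))\ge\vol(\Kn(0))$. Furthermore, $\vol(\Cn(y))\to\vol(\Kn(0))$ if and only if (b)--(d) hold with $v=0$.
\end{enumerate}
\end{theorem}

In words, the flat prior gives the smallest possible limiting volume, and the priors attaining it are exactly those whose influence vanishes.
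When all directions are considered, bounded influence need not be assumed.

\begin{proposition}
\label{prop:auto}
A prior has bounded influence if (d) holds in every single direction, with $v$ allowed to depend on the direction.
The same is true if, for one pair $(\alpha,n)$, $\limsup\vol(\Cn(y))<\infty$ in every single direction.
\end{proposition}

A density satisfying \eqref{eq:oldtail} satisfies (d) with $v=\mp\kappa$ as $y\to\pm\infty$.
So \eqref{eq:oldlimit} is a special case of the implication from (d) to (b).

\begin{remark}
The analogue of ``(a) implies (d)'' is false for Pratt regions, whose threshold is the $(1-\alpha)$-quantile of $L_n(\Yn,\theta)$ under $\cN(\theta,1)$ sampling.
Let $h=\Phi^{-1}(1-\alpha/2)/\sqrt n$ and take any prior on $\R$ with period $2h$.
The strictly convex function $L_n(\cdot,\theta)$ has equal values at $\theta\pm h$, so the Pratt region is $[y\pm h]$ for every $y$.
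Theorem~\ref{thm:main} therefore depends on the particular threshold supplied by the extended Ville's inequality.
\end{remark}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

The normalised translates of a bounded-influence prior are relatively compact.
Their limit points as $y\to\infty_\Omega$ form a compact, translation-invariant set $\cH$ of priors, and we must show that (a) forces $\cH=\{E_v\}$.

The key fact is a strict comparison principle.
If one marginal likelihood touches a different one from below at the observed mean, then its confidence region is strictly smaller.
Under (a), all members of $\cH$ have regions of the same size, so no two of their marginals can touch.
Now choose a member of $\cH$ that maximises the increment of $\log m_n$ along a vector $h$.
Its translate by $h$ touches it from below, and so coincides with it.
Repeating this along a basis produces a member whose log-marginal is linear plus periodic.
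Comparing the maximum and the minimum of the periodic part shows that this part is constant.
Hence every maximal increment is attained by an exponential prior, and the centre of the limiting set identifies that prior.

\section{Convergence uniformly in the sample size}
\label{sec:uniform}

A CS is used at data-dependent times, so it is natural to ask for convergence at all $n$ simultaneously.
Changing $\alpha$ changes $r_n(v)$ by an amount of order $1/\sqrt{n\log(en)}$, and we measure the error on this scale:
\[
\Delta_\alpha(y,v)=\sup_{n\ge1}\sqrt{n\log(en)}\;\dH\bigl(\Cn(y)-y,\,\Kn(v)\bigr).
\]

\begin{theorem}
\label{thm:uniform}
Let $\Pi$ have bounded influence, $\alpha\in(0,1)$ and $v\in\R^d$.
Then $\Delta_\alpha(y,v)\to0$ as $y\to\infty_\Omega$ if and only if the restriction of $\Pi$ to some $S_j$ has a positive density $\pi$ such that
\begin{equation}
\frac{\pi(y+x)}{\pi(y)}\to e^{v^\top x}\quad\text{as }y\to\infty_\Omega,\text{ locally uniformly in }x.
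\label{eq:ratio}
\end{equation}
\end{theorem}

Since \eqref{eq:oldtail} implies \eqref{eq:ratio}, the limit \eqref{eq:oldlimit} is uniform in $n$ with no further hypothesis.
There is also a pathwise consequence.
Under Assumption~\ref{ass:noise}, Chernoff's bound and the Borel--Cantelli lemma give $\sup_n|\Yn-\theta_\ast|<\infty$ almost surely.
Hence, under the conditions of the theorem and with the noise sequence held fixed,
\[
\sup_{n\ge1}\sqrt{n\log(en)}\;\dH\bigl(\Cn(\Yn),\,\Yn+\Kn(v)\bigr)\to0
\quad\text{almost surely as }\theta_\ast\to\infty_\Omega.
\]

For smooth priors, the error is governed by the slope of the log-density.

\begin{theorem}
\label{thm:rate}
Suppose that, outside a compact set, $\Pi$ has density $e^{\psi}$, where $\psi$ is twice continuously differentiable, $\nabla\psi$ is bounded, and $\|\nabla^2\psi(y)\|=O(|y|^{-s})$ for some $s>0$.
Then $\Pi$ has bounded influence.
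For every $\alpha\in(0,1)$ and $\lambda<\infty$, there is $A<\infty$ such that, for all sufficiently large $|y|$ and all $|v|\le\lambda$,
\[
|\nabla\psi(y)-v|-A|y|^{-s}\le\Delta_\alpha(y,v)\le A\bigl(|\nabla\psi(y)-v|+|y|^{-s}\bigr).
\]
\end{theorem}

\section{Examples}
\label{sec:examples}

\paragraph{Student-$t$ priors.}
For a Student-$t$ prior on $\R^d$, we have $|\nabla\psi(y)|\asymp1/|y|$ and $s=2$.
The eVCS reverts to the flat-prior eVCS at the exact rate $\Delta_\alpha(y,0)\asymp1/|y|$.
Likewise, if \eqref{eq:oldtail} is an equality outside a compact set and $\beta\ne0$, then $\Delta_\alpha(y,-\kappa)\asymp1/y$ as $y\to\infty$.

\paragraph{Exponential power priors.}
Let $\pi(\theta)\propto e^{-|\theta|^\gamma}$ on $\R^d$.
For $0<\gamma<1$, which is outside \eqref{eq:oldtail}, we obtain $\Delta_\alpha(y,0)\asymp|y|^{\gamma-1}$.
For $\gamma=1$, we obtain $\Delta_\alpha(y,-y/|y|)=O(1/|y|)$.
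For $\gamma>1$, the doubling condition fails and the volume is unbounded, although the tails are heavier than Gaussian when $\gamma<2$.

\paragraph{Heavy tails with unbounded volume.}
Let $t_j=2^{2^j}$, and let $\pi(\theta)$ be proportional to $t_j^{-2}$, where $j\ge0$ is the least index with $|\theta|<t_j$.
This proper prior on $\R$ is symmetric and unimodal, with tails between multiples of $|\theta|^{-4}$ and $|\theta|^{-2}$.
For any $R$, the doubling ratio at $x=t_j+R$ is at least $t_j^2/2$ for large $j$.
The volume is therefore unbounded for every $(\alpha,n)$.

\paragraph{Bounded volume without convergence.}
The density $\pi(\theta)\propto(2+\sin\theta)/(1+\theta^2)$ satisfies the doubling condition but not (d).
Under the Gaussian calibration, the length is bounded, yet it has no limit as $y\to\infty$ for any $(\alpha,n)$.

\paragraph{Convergence without uniformity.}
The discrete prior $\Pi=\sum_{j\ge1}j^{-2}(\delta_{\sqrt j}+\delta_{-\sqrt j})$ satisfies $\Pi([y+s,y+t])\sim2(t-s)|y|^{-3}$ for $s<t$.
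So (d) holds with $v=0$, and the region reverts to the flat-prior interval for each $n$.
However, $\Delta_\alpha(y,0)$ does not tend to zero, because $\Pi$ has no density.

\section{Discussion}
\label{sec:discussion}

The robustness of an eVCS is decided by how fast the prior mass can vary between neighbouring locations.
Tail conditions such as \eqref{eq:oldtail} work because they control this variation; heavy tails by themselves do not suffice.

Some questions remain.
For $d\ge2$ and priors without spherical symmetry, we have not characterised convergence of the volume to a value above $\vol(\Kn(0))$.
We have not addressed the numerical evaluation of $G$ for the full sub-Gaussian family, although the results allow any larger tight family to be used instead.
Finally, our mixtures use a Gaussian working likelihood with known scale.
The proof that bounded volume implies bounded influence relies on the convexity of $\log L_n(\cdot,\theta)$, so other location families would need a different argument.

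\appendix

\section{Proofs}

\subsection{Proofs of Sections~\ref{sec:setup} and~\ref{sec:explicit}}

\paragraph{Proof of Lemma~\ref{lem:G}.}
Monotonicity is clear.
For any ball $B$,
\[
|G(\ell)-G(\ell')|\le\sup_B|\ell-\ell'|+\sup_{P\in\cP}P(B^c),
\qquad
G(\ell/c)\le\sup_B\ell/c+\sup_{P\in\cP}P(B^c).
\]
Tightness gives continuity and the limit as $c\to\infty$.
The limit as $c\to0$ follows by monotone convergence under any one $P\in\cP$.

For (ii), put $\delta=1-G(\ell)>0$.
Every $P\in\cP$ satisfies $\E_P(1-\ell)_+\ge\delta$, and hence $P(\ell\le1-\delta/2)\ge\delta/2$.
Choose a ball $B$ with $\sup_PP(B^c)\le\delta/4$.
The compact set $B\cap\{\ell\le1-\delta/2\}$ has probability at least $\delta/4$ under every $P$.
On this set, $\min(\ell',1)-\min(\ell,1)$ is continuous and positive, so it is at least some $\varepsilon>0$.
Thus $G(\ell')\ge G(\ell)+\varepsilon\delta/4$.
Under the Gaussian calibration, $G$ is a single integral, and positivity almost everywhere on that set is enough. \qed

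\paragraph{Proof of Proposition~\ref{prop:exp}.}
Let $H_v(t)=G(e^{(|\cdot+v|^2-t)/2})$.
By Lemma~\ref{lem:G}, the equation $H_v(t)=\alpha$ has a unique root, with $H_v>\alpha$ to its left and $H_v<\alpha$ to its right.
The inequalities
\[
\min(e^{-t/2},1)\le H_v(t)\le\alpha/2+e^{((b+|v|)^2-t)/2}
\]
show that the root, which we call $a_v^2$, satisfies \eqref{eq:abounds}.
Under $E_v$, completing the square gives
\[
L_n(y,\theta)=(2\pi/n)^{d/2}\,e^{v^\top\theta-|v|^2/2}\,e^{n|y-\theta+v/n|^2/2}.
\]
Therefore $p_n(y+\theta,y)=H_v(n|\theta-v/n|^2-d\log n)$, which identifies the region.
Under the Gaussian calibration, $|Z+v|^2$ is noncentral chi-squared, and its distribution function at each positive argument is strictly decreasing in $|v|$.
So $H_v(t)$ is strictly increasing in $|v|$ for $t>0$, and the same holds for $a_v$. \qed

\subsection{Proofs of Section~\ref{sec:robust}}

We will use the identity
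\begin{equation}
m_1(x)=\E\,m_n\bigl(x+\sqrt{1-1/n}\,W\bigr),\qquad W\sim\cN(0,I_d).
\label{eq:heat}
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:bounded}}

\paragraph{Preliminary results:}
The first lemma places inside $\Cn(y)$ a lima\c{c}on of the kind studied by \citet{Brown1995}, anchored at the posterior mean.
In the scalar case, the inclusion of the posterior mean itself is due to \citet{CC2024} for Pratt regions and to \citet{CKC2025} for eVCSs, and rests on the same convexity.

\begin{lemma}[Inner bound]
\label{lem:inner}
Write $\pmean=\pmean_n(y)$.
For every prior, $p_n(\pmean,y)=1$ and
\[
\vol(\Cn(y))\ge k_d\Bigl(\tfrac12|\pmean-y|-\Phi^{-1}(\alpha)/\sqrt n\Bigr)_+^d,
\]
where $k_d>0$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\theta=\pmean-r\omega$, with $r\ge0$ and $|\omega|=1$.
Apply Theorem~\ref{thm:ville} to independent $\cN(\theta,I_d)$ observations.
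Since $\cN(0,I_d)\in\cP$, this gives
\[
p_n(\theta,y)\ge\Pr\{L_n(\Yn,\theta)\ge L_n(y,\theta)\}.
\]
The function $\log L_n(\cdot,\theta)$ is convex, and its gradient at $y$ is $n(\pmean-\theta)=nr\omega$.
If $r=0$, then $y$ is a global minimiser, so $p_n(\pmean,y)=1$.
In general, $L_n(x,\theta)\ge L_n(y,\theta)$ whenever $\omega^\top(x-y)\ge0$.
Hence
\[
p_n(\theta,y)\ge\Phi\bigl(\sqrt n\,\{\omega^\top(\pmean-y)-r\}\bigr).
\]
The right-hand side is at least $\alpha$ if $\omega^\top(\pmean-y)\ge|\pmean-y|/2$ and $r\le|\pmean-y|/2-\Phi^{-1}(\alpha)/\sqrt n$.
These points fill a spherical sector of half-angle $\pi/3$, or a segment if $d=1$.
\end{proof}

\begin{lemma}[Outer bound]
\label{lem:outer}
Let $\lambda_1\le\lambda<\infty$ and $D_n(y)=d\log n+2\log\{m_1(y)/m_n(y)\}$.
Then $D_n(y)\ge0$, and every $\theta\in\Cn(y)$ satisfies
\[
|\theta-y|\le\frac{2\lambda}{n}+\sqrt{\frac{D_n(y)+b^2+2\lambda b+2\log(2/\alpha)}{n}}.
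\]
\end{lemma}

\begin{proof}
The first claim follows from $\phi_n\le n^{d/2}\phi$.
Splitting the expectation in $g_\theta$ at $|Z|=b$ gives
\[
\alpha=g_\theta(c_\alpha(\theta))\le\frac\alpha2+\frac{(2\pi)^{d/2}e^{b^2/2+\lambda b}\,m_1(\theta)}{c_\alpha(\theta)}.
\]
This bounds $c_\alpha(\theta)$ from above.
Inserting the bound in \eqref{eq:member} and using $m_1(\theta)\le e^{\lambda|\theta-y|}m_1(y)$, we obtain
\[
n|\theta-y|^2\le2\lambda|\theta-y|+D_n(y)+b^2+2\lambda b+2\log(2/\alpha),
\]
and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:doubling}
If $\lambda_n<\infty$, then, for all $y$ and $T>0$,
\begin{equation}
\int_{|\vartheta-y|>T}\phi_n(y-\vartheta)\,\Pi(d\vartheta)\le2^de^{d/2+\lambda_n\sqrt d}\,e^{-T}m_n(y),
\label{eq:posttail}
\end{equation}
and condition (iv) holds.
Conversely, (iv) implies $\lambda_n<\infty$ for all $n$.
\end{lemma}

\begin{proof}
The posterior expectation of $e^{t^\top(\vartheta-y)}$ is
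\[
e^{|t|^2/(2n)}\,m_n(y+t/n)/m_n(y)\le e^{|t|^2/2+\lambda_n|t|}.
\]
Since $e^{|x|}\le\sum_{t\in\{\pm1\}^d}e^{t^\top x}$, Markov's inequality gives \eqref{eq:posttail}.
Choose $R$ so that its right-hand side at $T=R$ is at most $m_n(y)/2$.
Then
\[
\phi_n(0)e^{-2nR^2}\,\Pi(B(y,2R))\le m_n(y)\le2\phi_n(0)\,\Pi(B(y,R)),
\]
which proves (iv).

Conversely, assume (iv) with $Q\ge1$, and let $M(x)=\Pi(B(x,R))$.
Then $M(x')\le QM(x)$ whenever $|x'-x|\le R$.
By iteration, $M(y+z)\le Q^{1+|z|/R}M(y)$ for all $y,z$.
The balls $B(z,R)$ with $z\in(R/\sqrt d)\mathbb Z^d$ cover $\R^d$, so
\[
|\nabla m_n(y)|\le M(y)\sum_zQ^{1+|z|/R}\sup_{B(z,R)}|\nabla\phi_n|.
\]
The sum is finite and does not depend on $y$, while $m_n(y)\ge\phi_n(0)e^{-nR^2/2}M(y)$.
\end{proof}

\paragraph{Conclusion of the proof:}
Lemma~\ref{lem:doubling} shows that (iv) and the two forms of (iii) are equivalent.
Clearly (ii) implies (i).
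Lemma~\ref{lem:inner} gives the lower bound in \eqref{eq:twosided}, so (i) implies (iii).
Finally, suppose $\lambda_n<\infty$.
By \eqref{eq:heat}, $\lambda_1\le\lambda_n$ and
\[
m_1(y)/m_n(y)\le\E e^{\lambda_n|W|}\le\E e^{\lambda_n^2+|W|^2/4}=2^{d/2}e^{\lambda_n^2}.
\]
Thus $D_n(y)\le d\log(2n)+2\lambda_n^2$, and Lemma~\ref{lem:outer} gives both (ii) and the upper bound in \eqref{eq:twosided}. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Preliminary results:}
A superscript indicates the prior being used.
Let $\lambda=\lambda_1^\Pi$, and let $\cM$ be the set of priors $\mu$ with $m_1^\mu(0)=1$ and $\lambda_1^\mu\le\lambda$.
We give $\cM$ the vague topology, which is metrisable.
Define the normalised translate $\tau_x\mu=\mu(x+\cdot)/m_1^\mu(x)$.
Then $\tau_y\Pi\in\cM$, each $\tau_x$ maps $\cM$ to itself, and $\tau_x\tau_y=\tau_{x+y}$.
For a given pair $(\alpha,n)$ and any prior $\mu$, put
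\[
u_\mu(x)=\log\frac{m_n^\mu(x)}{m_n^\mu(0)},\qquad
U_\mu=\{\theta\mid p_n^\mu(\theta,0)>\alpha\},\qquad
C_\mu=\{\theta\mid p_n^\mu(\theta,0)\ge\alpha\}.
\]
The open set $U_\mu$ is nonempty by Lemma~\ref{lem:inner}.
Formula \eqref{eq:pvalue} is unchanged when the prior is multiplied by a constant, so
\[
C_{\tau_y\Pi}=\Cn(y)-y,\qquad u_{\tau_x\mu}(z)=u_\mu(x+z)-u_\mu(x).
\]
A member $\mu$ of $\cM$ is determined by $u_\mu$, and $u_{E_v}(x)=v^\top x$.

\begin{lemma}[Compactness]
\label{lem:compact}
The space $\cM$ is compact, each $\tau_x$ is continuous on it, and the sets $C_\mu$, $\mu\in\cM$, lie in a common ball.
If $\mu_k\to\mu$ in $\cM$, then $m_n^{\mu_k}$ and its gradient converge locally uniformly to $m_n^\mu$ and its gradient, and
\begin{equation}
\vol(U_\mu)\le\liminf_k\vol(C_{\mu_k})\le\limsup_k\vol(C_{\mu_k})\le\vol(C_\mu).
\label{eq:fatou}
\end{equation}
If in addition $C_{\mu_k}$ converges to a compact set $K$, then $U_\mu\subseteq K\subseteq C_\mu$.
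\end{lemma}

\begin{proof}
Every $\mu\in\cM$ satisfies
\[
\mu(B(x,1))\le(2\pi)^{d/2}e^{1/2}m_1^\mu(x)\le(2\pi)^{d/2}e^{1/2+\lambda|x|}.
\]
This gives relative compactness.
It also makes the tails of the integrals defining $m_n^\mu$ and $\nabla m_n^\mu$ small, uniformly over $\mu\in\cM$ and over arguments in a compact set.
The locally uniform convergence follows.
Consequently $\cM$ is closed and $\tau_x$ is continuous.
The function $\mu\mapsto D_n^\mu(0)$ is continuous, hence bounded, and Lemma~\ref{lem:outer} gives the common ball.

By \eqref{eq:pvalue} and Lemma~\ref{lem:G}(i), $p_n^\mu(\theta,0)$ is jointly continuous in $(\mu,\theta)$.
So each point of $U_\mu$ eventually belongs to $C_{\mu_k}$, and every limit point of a sequence $\theta_k\in C_{\mu_k}$ belongs to $C_\mu$.
This proves the inclusions, and Fatou's lemma on the common ball proves \eqref{eq:fatou}.
\end{proof}

\begin{lemma}[Strict comparison]
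\label{lem:compare}
Let $\mu,\nu$ be bounded-influence priors with $u_\mu\le u_\nu$.
Then $U_\mu\subseteq U_\nu$ and $C_\mu\subseteq C_\nu$.
If also $u_\mu\ne u_\nu$, and either $n\ge2$ or the calibration is Gaussian, then $\vol(C_\mu)<\vol(U_\nu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, $m_1^\mu/m_n^\mu(0)\le m_1^\nu/m_n^\nu(0)$, so \eqref{eq:pvalue} gives the inclusions.
Suppose $u_\mu\ne u_\nu$.
If $n\ge2$, the last inequality is strict everywhere, because the Gaussian in \eqref{eq:heat} has full support.
If $n=1$, it is strict almost everywhere, because both sides are real analytic.
Lemma~\ref{lem:G}(ii) now shows that $p_n^\mu(\theta,0)=\alpha$ implies $p_n^\nu(\theta,0)>\alpha$.
Hence $C_\mu\subseteq U_\nu$.
The nonempty compact set $C_\mu$ cannot equal the open set $U_\nu$, since $\R^d$ is connected.
So $U_\nu\setminus C_\mu$ is open and nonempty, and has positive volume.
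\end{proof}

Let $\cH$ be the set of limits of sequences $\tau_{y_k}\Pi$ with $y_k\to\infty_\Omega$, that is,
\[
\cH=\bigcap_j\overline{\{\tau_y\Pi\mid y\in S_j\}}.
\]
This set is nonempty and compact.
It is invariant under every $\tau_x$, because $y_k\to\infty_\Omega$ implies $y_k+x\to\infty_\Omega$.
By compactness, $\tau_y\Pi\to\mu$ if and only if $\cH=\{\mu\}$.

\paragraph{Plan of the proof:}
\begin{enumerate}
\item We show that $\cH=\{E_v\}$ is equivalent to each of (c) and (d), and implies (b).
\item We show that, if all members of $\cH$ have regions of the same size, then their log-marginals are controlled by the exponential members of $\cH$.
\item We deduce that (a) implies $\cH=\{E_v\}$ for some $v$.
\end{enumerate}

\paragraph{Proof of step 1:}
Suppose $\cH=\{E_v\}$.
Then (d) holds with $N(y)=m_1(y)$.
Condition (c) holds because $\pmean_1(y)-y=\nabla\log m_1^{\tau_y\Pi}(0)\to v$.
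For (b), recall that the nonempty compact subsets of a ball form a compact space under $\dH$.
By Lemma~\ref{lem:compact} and Proposition~\ref{prop:exp}, every subsequential limit of $\Cn(y)-y$ is a closed set lying between the interior of $\Kn(v)$ and $\Kn(v)$.
It therefore equals $\Kn(v)$.

Conversely, let $\mu=\lim\tau_{y_k}\Pi\in\cH$.
Under (c), $\nabla\log m_1^\mu(x)=\lim\nabla\log m_1(y_k+x)=v$ for all $x$, so $\mu=E_v$.
Under (d), choose a continuous, compactly supported $f\ge0$ with $\int f\,d\mu>0$.
Then $N(y_k)/m_1(y_k)\to\int f\,d\mu/\int f\,dE_v\in(0,\infty)$.
So $\mu$ is a multiple of $E_v$, and $m_1^\mu(0)=1$ gives $\mu=E_v$.

\paragraph{Proof of step 2:}

\begin{proposition}
\label{prop:slide}
Let $n\ge2$, or let the calibration be Gaussian.
Suppose that, for some number $V$,
\begin{equation}
\vol(U_\mu)\le V\le\vol(C_\mu)\quad\text{for all }\mu\in\cH.
\label{eq:samesize}
\end{equation}
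Then, for every $h\ne0$, there is $E_v\in\cH$ such that $u_\nu(h)\le v^\top h$ for all $\nu\in\cH$.
If $\cH$ contains only one exponential prior $E_v$, then $\cH=\{E_v\}$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:compare} and \eqref{eq:samesize} give
\begin{equation}
\mu,\nu\in\cH\ \text{ and }\ u_\mu\le u_\nu\quad\Longrightarrow\quad u_\mu=u_\nu,
\label{eq:notouch}
\end{equation}
since otherwise $V\le\vol(C_\mu)<\vol(U_\nu)\le V$.

Extend $h_1=h$ to a basis $h_1,\dots,h_d$ of $\R^d$.
Starting from $\cH_0=\cH$, define
\[
M_j=\max_{\mu\in\cH_{j-1}}u_\mu(h_j),\qquad
\cH_j=\{\mu\in\cH_{j-1}\mid u_\mu(h_j)=M_j\}.
\]
We claim that each $\cH_j$ is nonempty, compact and invariant under all $\tau_x$.
Assume this for $\cH_{j-1}$.
The first two properties follow from the continuity of $\mu\mapsto u_\mu(h_j)$.
For the third, let $\mu\in\cH_j$.
Since $\tau_x\mu\in\cH_{j-1}$,
\begin{equation}
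u_\mu(x+h_j)-u_\mu(x)\le M_j=u_\mu(h_j)\quad\text{for all }x.
\label{eq:increment}
\end{equation}
After rearrangement, this reads $u_{\tau_{h_j}\mu}\le u_\mu$.
By \eqref{eq:notouch}, equality holds in \eqref{eq:increment} for every $x$.
That is, $\tau_x\mu\in\cH_j$, which proves the claim.

Take $\mu\in\cH_d$ and define $v$ by $v^\top h_j=M_j$ for $j=1,\dots,d$.
By equality in \eqref{eq:increment}, the continuous function $q(x)=u_\mu(x)-v^\top x$ has periods $h_1,\dots,h_d$.
It attains its maximum at some $x_+$ and its minimum at some $x_-$.
For all $z$,
\[
u_{\tau_{x_+}\mu}(z)\le v^\top z\le u_{\tau_{x_-}\mu}(z).
\]
By \eqref{eq:notouch}, the two outer functions coincide.
Hence $E_v=\tau_{x_+}\mu\in\cH$, and $u_\nu(h)\le M_1=v^\top h$ for all $\nu\in\cH$.

If $E_v$ is the only exponential prior in $\cH$, the same $v$ serves for every $h$.
Then $u_\nu\le u_{E_v}$ for all $\nu\in\cH$, and \eqref{eq:notouch} gives $\nu=E_v$.
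\end{proof}

\paragraph{Proof of step 3:}
Assume (a), with limit $K$.
By Lemma~\ref{lem:compact}, $U_\mu\subseteq K\subseteq C_\mu$ for all $\mu\in\cH$, so \eqref{eq:samesize} holds with $V=\vol(K)$.
By Proposition~\ref{prop:slide}, $\cH$ contains an exponential prior.
For any $E_v\in\cH$, the same inclusions give $K=\Kn(v)$, and the centre of this ball determines $v$.
Proposition~\ref{prop:slide} then yields $\cH=\{E_v\}$.
Since (b) implies (a), the four conditions are equivalent, with the same $v$. \qed

\subsubsection{Proof of Theorem~\ref{thm:volume}}

If $\cH=\{E_v\}$, then $\vol(\Cn(y))\to\vol(\Kn(v))$ by \eqref{eq:fatou}.
Conversely, suppose $\vol(\Cn(y))\to V$.
Then \eqref{eq:fatou} gives \eqref{eq:samesize}.
So $\cH$ contains an exponential prior, and every $E_v\in\cH$ satisfies $\vol(\Kn(v))=V$.
By Proposition~\ref{prop:exp}, all such $v$ have the same norm $\kappa$, and $\kappa=0$ exactly when $V=\vol(\Kn(0))$.
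In that case Proposition~\ref{prop:slide} gives $\cH=\{E_0\}$.
This proves the equivalence in (ii).

For (i), let $\Omega=\{\omega\}$ and $f(t)=\log m_n(t\omega)$.
Under either hypothesis, $\log m_n(y)=f(|y|)$ on $S_1$, so $E_v\in\cH$ forces $v=\pm\kappa\omega$.
By Proposition~\ref{prop:slide}, it remains to exclude the case in which $\kappa>0$ and both signs occur.
In that case, locally uniform convergence of the gradients shows that $f$ increases on arbitrarily long, arbitrarily distant intervals, and decreases on others.
For each $k$, choose $2k<s_k<t_k$ such that $f$ increases on $[s_k-k,s_k]$ and decreases on $[t_k,t_k+k]$.
Let $\rho_k$ maximise $f$ on $[s_k,t_k]$.
Then $y_k=\rho_k\omega$ maximises $m_n$ on $B(y_k,k)$.
A subsequential limit $\mu\in\cH$ of $\tau_{y_k}\Pi$ therefore satisfies $u_\mu\le0=u_{E_0}$.
Lemma~\ref{lem:compare} gives $V\le\vol(C_\mu)\le\vol(\Kn(0))$, which contradicts $\kappa>0$.

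It remains to prove the inequality in (ii).
Take any $\mu\in\cH$.
The function $u_\mu$ is Lipschitz by Theorem~\ref{thm:bounded}, so $u_\mu(x)+|x|^2/k$ has a minimiser $x_k$.
The vectors $v_k=-2x_k/k=\nabla u_\mu(x_k)$ are bounded, and
\[
u_{\tau_{x_k}\mu}(z)\ge v_k^\top z-|z|^2/k\quad\text{for all }z.
\]
Along a subsequence, $v_k\to v$ and $\tau_{x_k}\mu\to\nu\in\cH$, with $u_\nu\ge u_{E_v}$.
By \eqref{eq:fatou}, Lemma~\ref{lem:compare} and Proposition~\ref{prop:exp},
\[
\limsup_{y\to\infty_\Omega}\vol(\Cn(y))\ge\vol(U_\nu)\ge\vol(\Kn(v))\ge\vol(\Kn(0)).
\]
This completes the proof. \qed

\subsubsection{Proof of Proposition~\ref{prop:auto}}

Every sequence with $|y_k|\to\infty$ has a subsequence that escapes in a single direction.
Under the second hypothesis, the volume is therefore bounded outside a compact set.
Lemma~\ref{lem:inner} and the continuity of $\pmean_n$ then give $\lambda_n<\infty$.

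Under the first hypothesis, the same subsequence argument shows that, for every $R>0$,
\begin{equation}
\Pi(B(x,R))>0\ \text{ for large }|x|,\qquad
\limsup_{|x|\to\infty}\frac{\Pi(B(x,2R))}{\Pi(B(x,R))}<\infty.
\label{eq:fardoubling}
\end{equation}
Given \eqref{eq:fardoubling}, choose $R>1$ so large that every ball of radius $R-1$ has positive mass.
As $x$ ranges over a compact set, the numerator above is bounded, and $B(x,R)$ contains one of finitely many balls of radius $R-1$.
The ratio is thus bounded on all of $\R^d$, which is condition (iv) of Theorem~\ref{thm:bounded}. \qed

\subsection{Proofs of Section~\ref{sec:uniform}}

\subsubsection{Preliminary results}

Fix $\alpha$ and $\lambda$, and consider priors with $\lambda_1\le\lambda$ and vectors with $|v|\le\lambda$.
In the next two lemmas, constants depend only on $(\alpha,d,\lambda,\cP)$.
Given $y\in\R^d$ and $w\in\R$, define
\begin{align*}
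\eta_n(x)&=\log m_n(y+x)-w-v^\top x-\frac{|v|^2}{2n},\\
\xi(x)&=\log c_\alpha(y+x)-w-v^\top x-\frac d2\log(2\pi)-\frac{a_v^2}{2}.
\end{align*}
Both vanish for the prior with density $e^{w+v^\top(\theta-y)}$.
In this notation, \eqref{eq:member} becomes
\begin{equation}
\theta\in\Cn(y)-y\iff n|\theta-v/n|^2\le nr_n(v)^2+2\xi(\theta)-2\eta_n(0),
\label{eq:perturb}
\end{equation}
with equality on the boundary.
By \eqref{eq:abounds}, $nr_n(v)^2/\log(en)$ lies between two positive constants.

\begin{lemma}
\label{lem:stable}
There are positive constants $\varepsilon_0,\rho_1,\rho,A$ such that, for $0<\varepsilon\le\varepsilon_0$:
\begin{enumerate}
\item[(i)] if $|\eta_1|\le\varepsilon$ on $B(x,\rho_1)$, then $|\xi(x)|\le\varepsilon$;
\item[(ii)] if $|\eta_n|\le\varepsilon$ on $B(0,\rho)$ for all $n\ge1$, then $\Delta_\alpha(y,v)\le A\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\varepsilon_0=\min\{1,\frac12\log(1/\alpha)\}$, so that $4\varepsilon\le a_v^2$.

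For (i), let $c=c_\alpha(y+x)e^{-\xi(x)}$ and $\ell_0(z)=e^{(|z+v|^2-a_v^2)/2}$.
Substitution gives
\[
\ell(z):=L_1(y+x+z,\,y+x)/c=e^{\eta_1(x+z)}\ell_0(z).
\]
The function $\eta_1$ is $2\lambda$-Lipschitz, so $\eta_1(x+z)\ge-1-2\lambda|z|$.
Since $a_v$ is bounded, there is a constant $\rho_1$ such that $\ell_0\ge1$ and $\ell\ge e$ outside $B(0,\rho_1)$.
Using the hypothesis inside this ball, we obtain
\[
\min(e^{-\varepsilon}\ell,1)\le\min(\ell_0,1)\le\min(e^{\varepsilon}\ell,1)\quad\text{on }\R^d.
\]
Hence $g_{y+x}(e^{\varepsilon}c)\le\alpha\le g_{y+x}(e^{-\varepsilon}c)$, which means $|\xi(x)|\le\varepsilon$.

For (ii), the hypothesis at $0$ gives $D_n(y)\le d\log n+\lambda^2+4$.
By Lemma~\ref{lem:outer}, there is a constant $\rho_2$ such that $B(0,\rho_2)$ contains, for every $n$, the set $\Cn(y)-y$ and the two balls
\[
B_n^{\pm}=B\Bigl(v/n,\,\sqrt{r_n(v)^2\pm4\varepsilon/n}\Bigr).
\]
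Take $\rho=\rho_1+\rho_2$.
By (i), $|\xi|\le\varepsilon$ on $B(0,\rho_2)$, so \eqref{eq:perturb} gives $B_n^-\subseteq\Cn(y)-y\subseteq B_n^+$.
The distance to $\Kn(v)$ is therefore at most $4\varepsilon/(nr_n(v))\le A\varepsilon/\sqrt{n\log(en)}$.
\end{proof}

\begin{lemma}
\label{lem:marginal}
There are constants $T_0,A$ with the following property.
Suppose $T\ge T_0$ and $\Pi$ has a positive density $\pi$ on $B(y,T)$, with $\pi(y+z)\le3\pi(y)e^{v^\top z}$ for $|z|\le T$.
Then, for all $n\ge1$,
\[
\left|\frac{m_n(y)}{\pi(y)}-e^{|v|^2/(2n)}\right|
\le\int_{|z|\le T}\phi_n(z)\left|\frac{\pi(y+z)}{\pi(y)}-e^{v^\top z}\right|dz+Ae^{-T}.
\]
\end{lemma}

\begin{proof}
Choose $T_0\ge\sqrt d$ with $2^de^{d/2+\lambda\sqrt d-T_0}\le1/2$.
By \eqref{eq:posttail} with $n=1$,
\[
m_1(y)\le2\int_{|z|\le T}\phi(z)\pi(y+z)\,dz\le6e^{\lambda^2/2}\pi(y).
\]
For $|z|\ge\sqrt d$, the value $\phi_n(z)$ is nonincreasing in $n\ge1$.
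So, again by \eqref{eq:posttail} with $n=1$, the contribution of $\{|\vartheta-y|>T\}$ to $m_n(y)/\pi(y)$ is at most a constant times $e^{-T}$.
The same argument for the density $e^{v^\top\theta}$ bounds $\int_{|z|>T}\phi_n(z)e^{v^\top z}dz$.
The result follows from $\int\phi_n(z)e^{v^\top z}dz=e^{|v|^2/(2n)}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:uniform}}

Take $\lambda\ge\max(\lambda_1,|v|)$.
Unless stated otherwise, limits are as $y\to\infty_\Omega$.

\paragraph{Sufficiency:}
Assume \eqref{eq:ratio}.
Apply Lemma~\ref{lem:marginal} with $T$ fixed, and then let $T\to\infty$.
This gives
\[
\sup_n\left|\log m_n(y)-\log\pi(y)-\frac{|v|^2}{2n}\right|\to0.
\]
The same holds at $y+x$, uniformly over $|x|\le\rho$.
With $w=\log\pi(y)$, a second use of \eqref{eq:ratio} shows that $\sup_n\sup_{B(0,\rho)}|\eta_n|\to0$.
Lemma~\ref{lem:stable}(ii) gives $\Delta_\alpha(y,v)\to0$.

\paragraph{Necessity:}
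Assume $\Delta_\alpha(y,v)\to0$.
Then (a) holds for $n=2$ with limit $K_{\alpha,2}(v)$, and Theorem~\ref{thm:main} gives $\nabla\log m_1(y)\to v$.
Take $w=w(y)=\log m_1(y)-|v|^2/2$.
Then $\eta_1\to0$ locally uniformly, and so does $\xi$, by Lemma~\ref{lem:stable}(i).

Let $\theta_n$ be a point of the compact set $\Cn(y)-y$ that is farthest from $v/n$, and put $R_n=|\theta_n-v/n|$.
Then
\[
|R_n-r_n(v)|\le\Delta_\alpha(y,v)/\sqrt{n\log(en)}.
\]
Hence the points $\theta_n$ eventually lie in a fixed ball, and $\sup_nn|R_n^2-r_n(v)^2|\to0$.
Each $\theta_n$ is a boundary point, so equality in \eqref{eq:perturb} gives
\[
2\eta_n(0)=2\xi(\theta_n)-n\bigl(R_n^2-r_n(v)^2\bigr)\to0\quad\text{uniformly in }n.
\]
In other words,
\[
\varepsilon_j:=\sup_{y\in S_j}\sup_n\left|\log m_n(y)-w(y)-\frac{|v|^2}{2n}\right|\to0\quad\text{as }j\to\infty.
\]

As $n\to\infty$, the measures $m_n(y)\,dy$ converge vaguely to $\Pi$.
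Indeed, for continuous $f$ with compact support, $\int fm_n=\int(f*\phi_n)\,d\Pi$ and $f*\phi_n\to f$ boundedly.
At distance at least $\sqrt d$ from the support of $f$, we also have $|f*\phi_n|\le|f|*\phi$, which is $\Pi$-integrable.
So dominated convergence applies.

It follows that, for all large $j$,
\[
e^{w(y)-\varepsilon_j}\,dy\le\Pi(dy)\le e^{w(y)+\varepsilon_j}\,dy\quad\text{on the open set }S_j.
\]
Thus $\Pi$ has a density $\pi$ there, with $|\log\pi-w|\le\varepsilon_j$ almost everywhere on $S_j$.
Set $\pi=e^w$ on the countable union of the exceptional null sets.
Then $\log\pi(y)-w(y)\to0$.
Since $w(y+x)-w(y)\to v^\top x$ locally uniformly, \eqref{eq:ratio} follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}

Boundedness of $\nabla\psi$ gives \eqref{eq:fardoubling}, so $\Pi$ has bounded influence.
Enlarge $\lambda$ so that it bounds $\lambda_1$ and $|\nabla\psi|$.
Below, $A$ may depend on the prior and may change from line to line.

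First take $v=\nabla\psi(y)$ and $T=s\log|y|$.
For large $|y|$ and $|z|\le T$, Taylor's theorem gives
\[
|\psi(y+z)-\psi(y)-v^\top z|\le A|z|^2|y|^{-s}\le1.
\]
So Lemma~\ref{lem:marginal} applies, and the integral in it is at most
$2A|y|^{-s}\int\phi_n(z)|z|^2e^{v^\top z}dz$.
This is $O(|y|^{-s})$ uniformly in $n$, and $e^{-T}=|y|^{-s}$.
Hence
\[
\log m_n(y)=\psi(y)+\frac{|\nabla\psi(y)|^2}{2n}+O(|y|^{-s})\quad\text{uniformly in }n.
\]
Apply this at $y+x$ for $|x|\le\rho$, and expand $\psi$ and $\nabla\psi$ around $y$.
With $w=\psi(y)$, we obtain $\sup_n\sup_{B(0,\rho)}|\eta_n|=O(|y|^{-s})$.
By Lemma~\ref{lem:stable}(ii),
\begin{equation}
\Delta_\alpha(y,\nabla\psi(y))\le A|y|^{-s}.
\label{eq:localslope}
\end{equation}

Next let $v,v'\in B(0,\lambda)$, and consider the prior with density $e^{v'^\top\theta}$, with $y=0$ and $w=0$.
Then $|\eta_1|\le(\rho_1+\lambda)|v-v'|$ on $B(0,\rho_1)$, and $\xi(0)=(a_{v'}^2-a_v^2)/2$.
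Lemma~\ref{lem:stable}(i) gives $|a_{v'}^2-a_v^2|\le2(\rho_1+\lambda)|v-v'|$ for nearby $v,v'$.
Subdividing a segment extends this to all $v,v'\in B(0,\lambda)$.
The Hausdorff distance between $\Kn(v)$ and $\Kn(v')$ is $|v-v'|/n+|r_n(v)-r_n(v')|$, and the last term is at most $|a_v^2-a_{v'}^2|/(nr_n(v))$.
Therefore
\[
|v-v'|\le\sup_{n\ge1}\sqrt{n\log(en)}\;\dH\bigl(\Kn(v),\Kn(v')\bigr)\le A|v-v'|,
\]
where the lower bound comes from $n=1$.
Taking $v'=\nabla\psi(y)$, the theorem follows from \eqref{eq:localslope} and the triangle inequality. \qed

\end{document}
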